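# Optimal Round Complexity of Spectral Federated Learning with Compression and Local Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral optimizers such as Muon are now used in Federated Learning (FL), where communication is the scarce resource. Bystrov et al. recently combined Muon with $K$ local steps and a $\beta$-contractive compressor on $M$ clients. Their method reaches $\varepsilon$-stationarity in $\mathcal O\big(\frac{\beta^2\Delta L_*}{\varepsilon^2}+\frac{\beta\rho^2\sigma^2\Delta L_*}{M\varepsilon^4}\big)$ rounds. We give a method that needs $\mathcal O\big(\frac{\beta\Delta L_*}{\varepsilon^2}+\frac{\rho^2\sigma^2\Delta L_*}{MK\varepsilon^4}\big)$ rounds, with no logarithmic factors or further terms. It asks less of the compressor, compresses both directions, and extends to heavy-tailed noise. We prove a matching lower bound for zero-respecting methods with two-way compression. For truncated SVD with an uncompressed downlink, we reduce the factor $\beta$ further, to $1+\beta/\sqrt M$ when the noise is small.

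## 1 Introduction

In Federated Learning [2], $M$ clients and a server train one model without pooling their data. They solve
$$\min_{x\in\mathbb R^{d_1\times d_2}}\Big[f(x)=\frac1M\sum_{i=1}^Mf_i(x)\Big],$$
where the losses $f_i$ may differ arbitrarily.

There are two standard ways to save communication. Local steps make messages rarer, and compression makes them shorter. Both were developed for Euclidean gradient steps. Muon [3] instead moves along the solution of a Linear Minimization Oracle (LMO) over the spectral-norm ball [4], so its gradient errors must be controlled in the nuclear norm.

Bystrov et al. [1] brought the three ingredients together in `FedCALM`. In the notation of Section 4.1, their main theorem bounds the number of rounds by
$$R=\mathcal O\left(\frac{\beta^2\Delta L_*}{\varepsilon^2(1-\varepsilon_q)^2}+\frac{\beta\rho^2\sigma^2\Delta L_*}{M\varepsilon^4(1-\varepsilon_q)^4}\right).\tag{1}$$
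The first term is quadratic in $\beta$. The second grows with $\beta$ and does not improve with $K$. We remove all three losses and determine the optimal rate.

## 2 Related Works

### 2.1 Methods for Communication Compression

`EF21` [5] handles contractive compressors by compressing the difference between a gradient and a stored estimate. Its momentum version [6] has linear speedup in $M$, but its bound contains extra terms that mix $\beta$ with $\sigma$.

In Euclidean geometry, Huang et al. [7] and He et al. [8] proved the lower bound $\Omega(\beta\Delta L/\varepsilon^2+\sigma^2\Delta L/(M\varepsilon^4))$. Their `NEOLITHIC` attains it up to logarithmic factors by compressing residuals repeatedly. We use this device as well.

Independent unbiased compression errors cancel across clients, which `DIANA` [9] and `MARINA` [10] exploit. `ATOMO` [11] obtains unbiased low-rank messages by sampling singular directions. Zukerman et al. [13] remove compression bias by multilevel Monte Carlo. Our debiasing step is of the same kind and rests on the estimator of Rhee and Glynn [12].

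### 2.2 Local Steps

`SCAFFOLD` [14] corrects client drift with control variates, and `SCAFCOM` [15] adds contractive compression. The bound of the latter is Euclidean and also has mixed terms. As in `SCAFCOM`, our clients build their messages from the average gradient along the local trajectory.

### 2.3 Spectral Methods in FL

`FedMuon` [16] has local steps and no compression. `EF21-Muon` [17] compresses both directions, and its deterministic bound involves the product of the two compression parameters. Qian et al. [18] treat unbiased and Frobenius-contractive compressors. Their compression terms carry the dimension factor $\rho$, and they require smoothness of the stochastic gradients.

Hübler et al. [19] and Zhang and Lin [20] proved tight single-machine bounds for Muon with heavy-tailed noise measured in the nuclear norm. Those bounds do not involve communication.

## 3 Contribution

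- We propose `FedCoMu-D` (**Fed**erated **Co**mpanded **Mu**on, **D**eterministic). It lowers $\beta^2$ to $\beta$ for any compressor that contracts in the nuclear norm or in the Frobenius norm, with no dimension factor (Theorem 1).
- Our main algorithm, `FedCoMu`, improves the two terms of (1) by the factors $\beta$ and $\beta K$, and allows heavy-tailed noise (Theorem 2). To our knowledge, a bound without logarithms or mixed terms is new even in Euclidean geometry.
- We prove a matching lower bound (Theorem 3).
- For truncated SVD, we go below this worst-case rate by a factor of up to $\sqrt M$, again with no dimension factor in the deterministic term (Theorem 4).

## 4 Main Results

### 4.1 Preliminaries

**Matrix norms.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. With $\rho=\sqrt{\min(d_1,d_2)}$, we have $\|x\|_*\le\rho\|x\|_F$.

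**Compression.** Every evaluation of a compressor uses fresh randomness.

**Definition 1.** An operator $C$ is *$\beta$-contractive*, $\beta\ge1$, if it satisfies (N) for all $x$ or satisfies (F) for all $x$:
$$\text{(N)}\quad \mathbb E\|C(x)-x\|_*\le\big(1-\tfrac1\beta\big)\|x\|_*,\qquad\quad \text{(F)}\quad \mathbb E\|C(x)-x\|_F^2\le\big(1-\tfrac1\beta\big)\|x\|_F^2.$$

The bound (1) requires (N) together with contraction in the spectral norm. Rank-$\ell$ truncated SVD satisfies (N) with $\beta=\rho^2/\ell$. For $\ell<\rho^2$ it does not contract the spectral norm of a matrix whose singular values are all equal. Top-$k$ sparsification satisfies (F).

**LMO and Newton–Schulz iterations.** For a reduced SVD $x=U\Sigma V^\top$, let $\operatorname{lmo}(x)=-UV^\top$. Then $\|\operatorname{lmo}(x)\|\le1$ and $\langle x,\operatorname{lmo}(x)\rangle=-\|x\|_*$. As in [1], the approximation $\mathtt{NS}^q$ satisfies $\|\mathtt{NS}^q(x)-\operatorname{lmo}(x)\|\le\varepsilon_q<1$ on all inputs met during the run. In particular, $\|\mathtt{NS}^q(x)\|\le2$.

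**Assumption 1.** $\|\nabla f_i(x)-\nabla f_i(y)\|_*\le L_*\|x-y\|$ for all $i,x,y$.

**Assumption 2.** $f(x^0)-\inf f\le\Delta<\infty$.

An output $\hat x$ is *$\varepsilon$-accurate* if $\mathbb E\|\nabla f(\hat x)\|_*\le\varepsilon$. Our methods return a uniformly random iterate among $x^0,\dots,x^{T-1}$, so this is the averaged criterion of [1]. We assume $\varepsilon^2\le2\Delta L_*$, since otherwise $x^0$ is already $\varepsilon$-accurate.

**Communication.** In one round, each client makes at most $K$ gradient queries and sends at most one compressed message. The server then broadcasts at most one message. Rounds in which nothing is sent are counted too.

**Algorithmic notation.** Rounds are grouped into $T$ epochs, and the model takes one step of size $\gamma$ per epoch. Throughout,
$$\bar\varepsilon=(1-\varepsilon_q)\varepsilon,\qquad \gamma=\frac{\bar\varepsilon}{1026L_*},\qquad T=\Big\lceil\frac{3\Delta}{\gamma\bar\varepsilon}\Big\rceil=\mathcal O\Big(\frac{\Delta L_*}{\bar\varepsilon^2}\Big).\tag{2}$$

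Client $i$ keeps a control variate $c_i^t$, the server keeps $c^t$, and all parties share a gradient estimate $w^t$. As in [1], we start from $c_i^0=\nabla f_i(x^0)$ and $c^0=\nabla f(x^0)$. We also set $w^{-1}=c^0$. Remark 1 in the appendix removes this initialization.

Each epoch opens with $H$ rounds of local training, that is, $B=KH$ steps from $x_i^{t,0}=x^t$. If $g_i^{t,k}$ is the oracle's answer at $x_i^{t,k}$, then
$$x_i^{t,k+1}=x_i^{t,k}+\eta\,\mathtt{NS}^q\big(g_i^{t,k}-c_i^t+w^{t-1}\big),\qquad g_i^t=\frac1B\sum_{k=0}^{B-1}g_i^{t,k}.\tag{3}$$
Any local stepsize $\eta\in[0,\gamma/B]$ is allowed.

### 4.2 Motivation

**Nested compression.** In `FedCALM`, the error of the compressed model update feeds into the compressed control variate, which costs $\beta^2$. We transmit only gradient information and spend $n=\lceil3\beta\rceil$ messages on each transmission. Following [7], define
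$$y_0=0,\qquad y_j=y_{j-1}+C(x-y_{j-1}),\qquad C_n(x)=y_n.$$

**Two norms.** Gradient drift is small in the nuclear norm, while noise averages out in the Frobenius norm. We therefore need a contraction in each norm, but $C$ provides only one, and norm equivalence would cost a factor $\rho$.

Instead we transform the singular values before compression and undo the transformation afterwards. This is known in signal processing as companding. We use the Mazur maps (see [21])
$$\phi(U\Sigma V^\top)=U\Sigma^2V^\top,\qquad \psi(U\Sigma V^\top)=U\Sigma^{1/2}V^\top.$$
They are mutually inverse, and $\|\phi(x)\|_*=\|x\|_F^2$. Define two operators:

| | $D_*$ | $D_F$ |
|---|---|---|
| $C$ satisfies (N) | $C_n$ | $\psi\circ C_n\circ\phi$ |
| $C$ satisfies (F) | $\phi\circ C_n\circ\psi$ | $C_n$ |

Each costs $n$ messages, and the receiver applies the outer map. By Lemma 2, each halves the error in its own norm, in every dimension.

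**Bias.** At the optimal batch size, one client's noise can be $\sqrt M$ times the target accuracy. Biased compression errors need not cancel across clients, and suppressing them by repetition costs a factor $\log M$.

We make the errors unbiased instead. Given $b$, draw an independent index $J$ with $\mathbb P(J=j)=2^{-j}$ for $j\ge1$, and compute locally
$$u_1=2b,\qquad y_j=D_F(u_j),\qquad u_{j+1}=2(u_j-y_j),\qquad Q(b)=y_J.\tag{4}$$
Only the $n$ messages that encode $y_J$ are sent. The receiver does not need to know $J$.

**Splitting the spectrum.** Sending everything through $Q$ would put a factor $\rho/\sqrt M$ on the drift. We therefore split each matrix $z=U\Sigma V^\top$ at a threshold $\tau$:
$$b=U\min(\Sigma,\tau)V^\top,\qquad a=z-b.\tag{5}$$
The part $a$ goes through $D_*$, and the part $b$ goes through $Q$.

### 4.3 Deterministic Algorithm

Here the gradients are exact and $H=1$.

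> **Algorithm 1** (`FedCoMu-D`). For $t=0,\dots,T-1$:
> 1. Client $i$ runs (3) and forms $z_i^t=g_i^t-c_i^t$.
> 2. It sends $\hat z_i^t=D_*(z_i^t)$ and sets $c_i^{t+1}=c_i^t+\hat z_i^t$.
> 3. The server sets $v^t=c^{t+1}=c^t+\frac1M\sum_i\hat z_i^t$.
> 4. The server broadcasts $D_*(v^t-w^{t-1})$. All parties add it to $w^{t-1}$ to obtain $w^t$.
> 5. All parties set $x^{t+1}=x^t+\gamma\,\mathtt{NS}^q(w^t)$.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $C$ be $\beta$-contractive. Then Algorithm 1 is $\varepsilon$-accurate after
$$R=\mathcal O\left(\frac{\beta\Delta L_*}{\varepsilon^2(1-\varepsilon_q)^2}\right)\ \text{rounds.}$$

**Discussion.** This saves a factor $\beta$ over [1, Theorem 1], although the downlink is now compressed as well. If the two directions use different compressors, their parameters add, whereas in [17] they multiply.

### 4.4 Stochastic Algorithm

**Assumption 3.** Each query uses a fresh sample $\xi$. For some $p\in(1,2]$,
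$$\mathbb E\,g_i(x,\xi)=\nabla f_i(x),\qquad \mathbb E\|g_i(x,\xi)-\nabla f_i(x)\|_F^p\le\sigma^p.$$

The case $p=2$ is the assumption of [1]. Put
$$N=\frac1{MK}\Big(\frac{\rho\sigma}{\bar\varepsilon}\Big)^{\frac p{p-1}},\qquad \nu=\rho\sigma(MB)^{-\frac{p-1}p}.$$
Theorem 1 covers $\sigma=0$. For $\sigma>0$, take $H=\lceil11124^{p/(p-1)}N\rceil$ and $\tau=M\nu/(2\rho^2)$.

> **Algorithm 2** (`FedCoMu`). Run Algorithm 1 with steps 2 and 3 replaced by the following.
>
> 2. Client $i$ splits $z_i^t=a_i^t+b_i^t$ by (5). It sends $\hat a_i^t=D_*(a_i^t)$ and $\hat b_i^t=Q(b_i^t)$, and sets $c_i^{t+1}=c_i^t+\hat a_i^t+\frac19\hat b_i^t$.
> 3. The server sets $v^t=c^t+\frac1M\sum_i(\hat a_i^t+\hat b_i^t)$ and $c^{t+1}=c^t+\frac1M\sum_i(\hat a_i^t+\frac19\hat b_i^t)$.

Thus the control variate follows `EF21` on $a$ and `DIANA` on $b$.

**Theorem 2.** Let Assumptions 1–3 hold, and let $C$ be $\beta$-contractive. Then Algorithm 2 is $\varepsilon$-accurate after $R=\mathcal O\big((\beta+N)\Delta L_*/\bar\varepsilon^2\big)$ rounds, with a constant depending only on $p$. For $p=2$,
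$$R=\mathcal O\left(\frac{\beta\Delta L_*}{\varepsilon^2(1-\varepsilon_q)^2}+\frac{\rho^2\sigma^2\Delta L_*}{MK\varepsilon^4(1-\varepsilon_q)^4}\right).$$
Each party sends $\mathcal O(\beta\Delta L_*/\bar\varepsilon^2)$ messages and evaluates $C$ at most $R$ times in expectation.

**Discussion.** The assumptions are implied by those of [1]. The first term of (1) is divided by $\beta$ and the second by $\beta K$. The bound holds for all parameter values, with no terms dropped as $\varepsilon\to0$.

When $d_2=1$, all three norms are Euclidean and $\rho=1$. With $K=1$ we obtain the rate that `NEOLITHIC` reaches up to logarithms. There are two differences from [7, 8]. We bound the expected gradient norm, as [1] does, and they bound its square. Also, our clients discard some outputs of $C$ without sending them.

### 4.5 Lower Bound

We adapt the zero-respecting class [22, 7] so that it allows spectral operations.

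**Definition 2.** An $R$-round algorithm started at $x^0=0$ is *admissible* if the following hold.

- Each party has a set of known matrix positions. The set initially contains the supports of all $\nabla f_i(0)$. It grows by the supports of the party's oracle answers, compressor outputs and received messages.
- If $(a,b)$, $(a',b)$ and $(a',b')$ are known, then so is $(a,b')$.
- Every query point, compressor input, message and output is supported on the known set of the party that produces it.
- Each client makes at most $KR$ queries and sends only outputs of $C$. Each party evaluates $C$ at most $2R$ times in expectation.

The second rule permits products $xy^\top z$. It therefore permits every map $U\Sigma V^\top\mapsto U\varphi(\Sigma)V^\top$ of the reduced SVD, since the result equals $x$ times a polynomial in $x^\top x$. Algorithms 1 and 2 are admissible, and so is `FedCALM` as analysed in [1].

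**Theorem 3.** Let $M\ge2$, $\varepsilon\le\sqrt{\Delta L_*}/120$ and $d_2\ge d_1\Delta L_*/\varepsilon^2$. Suppose an admissible algorithm is $\varepsilon$-accurate for all problems satisfying Assumptions 1–3 and all $\beta$-contractive compressors. If the server broadcasts only outputs of $C$, then
$$R=\Omega\left(\frac{\Delta L_*}{\varepsilon^2}\Big[\beta+\frac1{MK}\Big(\frac{\rho\sigma}\varepsilon\Big)^{\frac p{p-1}}\Big]\right).$$
If the downlink is uncompressed, the same holds with $\beta\min\{1,\rho^2/M\}$ in place of $\beta$. The constants depend only on $p$.

**Discussion.** For $\varepsilon_q\le\frac12$, Theorem 2 is optimal in this class in all of $\beta,M,K,\rho,\sigma,\Delta,L_*$ and $\varepsilon$. It remains optimal in the uplink-only setting of [1] when $M=\mathcal O(\rho^2)$. The hard instances attain their minimum and the hard compressor contracts in every norm, so the stronger assumptions of [1] do not help.

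### 4.6 Low-Rank Algorithm

Theorem 3 concerns the worst compressor. We now take rank-$\ell$ truncated SVD, the example in [1], with $\beta=\rho^2/\ell$ and an uncompressed downlink. A matrix of rank at most $m$ can be sent exactly in $\lceil m/\ell\rceil$ messages.

For a nonzero matrix with SVD $z=\sum_j\mu_ju_jv_j^\top$, draw $j_1,\dots,j_m$ independently with probabilities $\mu_j/\|z\|_*$. In the spirit of [11], set
$$\mathcal S_m(z)=\frac{\|z\|_*}m\sum_{l=1}^mu_{j_l}v_{j_l}^\top,\qquad \mathcal S_m(0)=0.$$
Let $p=2$, read $\beta/0$ as $\infty$, and take
$$P=\max\big\{1,\big\lfloor\min\{\sqrt M,\sqrt{\beta/N}\}\big\rfloor\big\},\quad \alpha=P^{-1/2},\quad m=\lceil\rho^2/P\rceil,\quad H=\max\{1,\lceil1296PN\rceil\}.$$

> **Algorithm 3.** For $t=0,\dots,T-1$:
> 1. If $t$ is a positive multiple of $P$, each client sends $c_i^t$ in $\lceil\beta\rceil$ messages, and the server resets $c^t=\frac1M\sum_ic_i^t$.
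> 2. Client $i$ runs (3) and forms $z_i^t=g_i^t-c_i^t$. It sends $\hat z_i^t=\mathcal S_m(z_i^t)$ and sets $c_i^{t+1}=c_i^t+\alpha z_i^t$.
> 3. The server broadcasts $w^t=c^t+\frac1M\sum_i\hat z_i^t$ and sets $c^{t+1}=c^t+\frac\alpha M\sum_i\hat z_i^t$.
> 4. All parties set $x^{t+1}=x^t+\gamma\,\mathtt{NS}^q(w^t)$.

The periodic reset is borrowed from `MARINA`.

**Theorem 4.** Let Assumptions 1–3 hold with $p=2$. Then Algorithm 3 is $\varepsilon$-accurate after
$$R=\mathcal O\left(\frac{\Delta L_*}{\bar\varepsilon^2}\Big[1+\frac\beta{\sqrt M}+\sqrt{\beta N}+N\Big]\right)\ \text{rounds},\qquad N=\frac{\rho^2\sigma^2}{MK\bar\varepsilon^2}.$$

**Discussion.** The bracket is always $\mathcal O(\beta+N)$. If $N\le\beta/M$, it is $\mathcal O(1+\beta/\sqrt M)$, against $\beta^2$ in (1). If in addition $\beta\ge\sqrt M$, each client uploads the equivalent of $\mathcal O(T/\sqrt M)$ full matrices, whereas uncompressed Muon uploads $T$. The corresponding term for general unbiased compressors in [18] has an extra factor $\rho$.

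## 5 Limitations

The results are theoretical. We report no experiments and have not optimized the constants. The encoders use exact SVDs, the parameters depend on $L_*$, $\sigma$ and $\Delta$, and all clients take part in every epoch.

The speedup in $K$ comes from averaging gradients. We prove no benefit from moving the local models, and Theorem 3 excludes one in the worst case.

For Top-$k$ and truncated SVD, $\lceil\beta\rceil$ messages already carry a whole matrix. Companding and debiasing matter for compressors that stay lossy, such as quantizers.

Theorem 3 covers only admissible algorithms and wide matrices. We do not know the optimal uplink-only rate for $M\gg\rho^2$, nor whether Theorem 4 is tight.

## 6 Conclusion

In spectral FL, the costs of compression and of gradient noise are additive, and the noise cost falls linearly in $MK$. This holds under arbitrary heterogeneity and two-way compression, and it is optimal among admissible algorithms. With low-rank messages, the compression cost also falls as the number of clients grows.

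## Appendix A: Proofs

A bar denotes the average over clients. We use three known inequalities.

- **(Smooth)** Under Assumption 1, $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac{L_*}2\|y-x\|^2$.
- **(PS)** [24] For positive semidefinite $X,Y$, we have $\|X-Y\|_F^2\le\|X^2-Y^2\|_*$.
- **(BE)** For martingale differences $X_j$ and $p\in[1,2]$, we have $\mathbb E\|\sum_jX_j\|_F^p\le2\sum_j\mathbb E\|X_j\|_F^p$. The scalar case is [25]. For matrices, apply it to $\langle G,X_j\rangle$ and average over a standard Gaussian matrix $G$.

The first lemma is a case of Ricard's theorem [21]. We prove it with explicit constants, using his Cayley-transform argument.

**Lemma 1.** For all $x,y\in\mathbb R^{d_1\times d_2}$,
$$\tfrac14\|x-y\|_F^2\le\|\phi(x)-\phi(y)\|_*\le\|x-y\|_F\big(\|x\|_F+\|y\|_F\big).$$

*Proof.* The dilation $x\mapsto\begin{pmatrix}0&x\\x^\top&0\end{pmatrix}$ commutes with $\phi$ and doubles all three expressions. So we may assume that $x$ and $y$ are symmetric, and then $\phi(x)=x|x|$.

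Let $(\lambda_j,u_j)$ and $(\mu_k,v_k)$ be orthonormal eigensystems of $x$ and $y$. Put $\omega_{jk}=(u_j^\top v_k)^2$ and $E=\phi(x)-\phi(y)$. For any function $h$,
$$u_j^\top\big(h(x)-h(y)\big)v_k=\big(h(\lambda_j)-h(\mu_k)\big)u_j^\top v_k.\tag{6}$$
Hence $\||x|-|y|\|_F\le\|x-y\|_F$. The upper bound now follows from $E=(x-y)|x|+y(|x|-|y|)$ and $\|XY\|_*\le\|X\|_F\|Y\|_F$.

For the lower bound, let $s_x,s_y$ be the matrix signs of $x,y$, with $\operatorname{sign}0=1$. Split
$$\|x-y\|_F^2=\sum_{j,k}(\lambda_j-\mu_k)^2\omega_{jk}=\Sigma_{\rm opp}+\Sigma_{\rm same}$$
according to whether $\lambda_j$ and $\mu_k$ have opposite or equal signs. By (6),
$$\Sigma_{\rm opp}\le2\sum_{\rm opp}(\lambda_j^2+\mu_k^2)\omega_{jk}=\langle E,s_x-s_y\rangle\le2\|E\|_*.$$

Let $G=\frac12(s_x+s_y)$, so $\|G\|\le1$. Comparing entries in the bases $(u_j)$ and $(v_k)$ gives
$$\Sigma_{\rm same}=\big\||x|G-G|y|\big\|_F^2,\qquad x^2G-Gy^2=\tfrac12(E+s_xEs_y).$$
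Define
$$Z=\begin{pmatrix}|x|&0\\0&|y|\end{pmatrix},\qquad A=\begin{pmatrix}0&G\\-G&0\end{pmatrix},\qquad O=2(I+A)^{-1}-I.$$
The commutators $[Z,A]$ and $[Z^2,A]$ are the dilations of $|x|G-G|y|$ and $x^2G-Gy^2$.

Since $A$ is skew-symmetric with $\|A\|\le1$, the matrix $O$ is orthogonal and the singular values of $I+A$ lie in $[1,\sqrt2]$. For every $Y$,
$$[Y,O]=-2(I+A)^{-1}[Y,A](I+A)^{-1}.$$
Thus $\|[Z,A]\|_F\le\|[Z,O]\|_F$ and $\|[Z^2,O]\|_*\le2\|[Z^2,A]\|_*$. Applying (PS) to $Z$ and $OZO^\top$ gives
$$2\Sigma_{\rm same}=\|[Z,A]\|_F^2\le\|[Z,O]\|_F^2\le\|[Z^2,O]\|_*\le4\|x^2G-Gy^2\|_*\le4\|E\|_*.$$
Adding the two parts yields $\|x-y\|_F^2\le4\|E\|_*$. ∎

**Lemma 2.** For all $a$ and $b$, we have $\mathbb E\|D_*(a)-a\|_*\le\frac12\|a\|_*$ and $\mathbb E\|D_F(b)-b\|_F^2\le\frac14\|b\|_F^2$.

*Proof.* By conditioning on each step, $C_n$ satisfies the same inequality as $C$ with factor $(1-1/\beta)^n\le e^{-3}$. This settles $D_*$ under (N) and $D_F$ under (F).

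Under (N), Lemma 1 gives
$$\mathbb E\|D_F(b)-b\|_F^2\le4\,\mathbb E\|C_n(\phi(b))-\phi(b)\|_*\le4e^{-3}\|b\|_F^2\le\tfrac14\|b\|_F^2.$$
Under (F), put $x=\psi(a)$ and $\delta=\|C_n(x)-x\|_F$. Since $\|x\|_F^2=\|a\|_*$, Lemma 1 gives
$$\mathbb E\|D_*(a)-a\|_*\le\mathbb E\big[\delta(2\|x\|_F+\delta)\big]\le(2e^{-3/2}+e^{-3})\|a\|_*\le\tfrac12\|a\|_*.\qquad∎$$

**Lemma 3.** The operator (4) satisfies
$$\mathbb EQ(b)=b,\qquad \mathbb E\|Q(b)-b\|_F^2\le8\|b\|_F^2,\qquad \mathbb E\|b-\tfrac19Q(b)\|_F^2\le\tfrac89\|b\|_F^2.$$
It uses $2n$ evaluations of $C$ in expectation.

*Proof.* Consider the infinite sequence in (4), which is independent of $J$. By Lemma 2, $\mathbb E\|u_{j+1}\|_F^2\le\mathbb E\|u_j\|_F^2\le4\|b\|_F^2$.

Since $y_j=u_j-\frac12u_{j+1}$, Minkowski's inequality gives $\mathbb E\|y_j\|_F^2\le9\|b\|_F^2$. Hence $\mathbb E\|Q(b)\|_F^2\le9\|b\|_F^2$.

Also $\sum_{j\le k}2^{-j}y_j=b-2^{-k-1}u_{k+1}$. Taking expectations and letting $k\to\infty$ gives $\mathbb EQ(b)=b$. The two inequalities follow by expanding the squares. Finally, $\mathbb EJ=2$. ∎

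**Lemma 4.** Let $h_i^t=\frac1B\sum_k\nabla f_i(x_i^{t,k})$ and $\zeta_i^t=g_i^t-h_i^t$. In all three algorithms,
$$\|h_i^t-\nabla f_i(x^t)\|_*\le2L_*\gamma,\qquad\|h_i^{t+1}-h_i^t\|_*\le6L_*\gamma,$$
$$\mathbb E\|\zeta_i^t\|_F^p\le2\sigma^pB^{1-p},\qquad\mathbb E\|\zeta_i^{t+1}-\zeta_i^t\|_F^p\le4\sigma^pB^{1-p},\qquad\mathbb E\|\bar\zeta^t\|_*\le2\nu.$$

*Proof.* We have $\|x_i^{t,k}-x^t\|\le2\eta B\le2\gamma$ and $\|x^{t+1}-x^t\|\le2\gamma$. The first line follows from Assumption 1.

Listed in the order of the queries, the oracle errors are martingale differences. Apply (BE) to $B$, $2B$ and $MB$ of them. For the last bound, also use $\mathbb E\|\bar\zeta^t\|_*\le\rho(\mathbb E\|\bar\zeta^t\|_F^p)^{1/p}$. ∎

**Lemma 5.** Let $e_t=\mathbb E\|w^t-\nabla f(x^t)\|_*$. If $e_t\le170L_*\gamma+\bar\varepsilon/6$ for all $t<T$, then the output is $\varepsilon$-accurate.

*Proof.* Write $\nabla=\nabla f(x^t)$. By duality of the norms,
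$$\langle\nabla,\mathtt{NS}^q(w^t)\rangle\le-\|w^t\|_*+\|\nabla-w^t\|_*+\varepsilon_q\|\nabla\|_*\le-(1-\varepsilon_q)\|\nabla\|_*+2\|\nabla-w^t\|_*.$$
By (Smooth),
$$\mathbb Ef(x^{t+1})\le\mathbb Ef(x^t)-\gamma(1-\varepsilon_q)\mathbb E\|\nabla f(x^t)\|_*+2\gamma e_t+2L_*\gamma^2.$$
Summing over $t$ and using (2),
$$\frac{1-\varepsilon_q}T\sum_{t<T}\mathbb E\|\nabla f(x^t)\|_*\le\frac\Delta{\gamma T}+342L_*\gamma+\frac{\bar\varepsilon}3\le\bar\varepsilon.\qquad∎$$

**Lemma 6.** In Algorithms 1 and 2, let $\delta_t=\mathbb E\|v^t-\nabla f(x^t)\|_*$. If $\delta_t\le\delta$ for all $t$, then $e_t\le3\delta+2L_*\gamma$ for all $t$.

*Proof.* Put $x^{-1}=x^0$, so that $e_{-1}=0$. By Lemma 2 and $\|\nabla f(x^t)-\nabla f(x^{t-1})\|_*\le2L_*\gamma$,
$$e_t\le\delta_t+\tfrac12\mathbb E\|v^t-w^{t-1}\|_*\le\tfrac32\delta_t+L_*\gamma+\tfrac12e_{t-1}.\tag{7}$$
The claim follows by induction. ∎

### A.1 Proof of Theorem 1

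Here $g_i^t=h_i^t$, so $z_i^{t+1}=(h_i^{t+1}-h_i^t)+(z_i^t-\hat z_i^t)$. Lemmas 2 and 4 give
$$\mathbb E\|z_i^{t+1}\|_*\le6L_*\gamma+\tfrac12\mathbb E\|z_i^t\|_*,\qquad\|z_i^0\|_*\le2L_*\gamma.$$
Hence $\mathbb E\|z_i^t\|_*\le12L_*\gamma$ for all $t$.

Since $c^t$ is the average of the $c_i^t$, we have $v^t=\bar h^t+\frac1M\sum_i(\hat z_i^t-z_i^t)$. Thus $\delta_t\le2L_*\gamma+6L_*\gamma$. Lemma 6 gives $e_t\le26L_*\gamma$, so Lemma 5 applies. The run takes $T(1+2n)=\mathcal O(\beta T)$ rounds. ∎

### A.2 Proof of Theorem 2

We measure the control-variate error by the Huber-type function
$$\mathcal H(z)=\min_{a+b=z}\Big\{\|a\|_*+\frac{\|b\|_F^2}{2\tau}\Big\}.$$

**Lemma 7.** The split (5) attains this minimum. Moreover, for all $x,y$:

1. $\mathcal H(x+y)\le\mathcal H(x)+\|y\|_*$;
2. $\mathcal H(x+y)\le\frac{17}{16}\mathcal H(x)+17\mathcal H(y)$;
3. $\mathcal H(x)\le\rho^p(M\nu)^{1-p}\|x\|_F^p$.

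*Proof.* The split (5) has $\|b\|\le\tau$ and $\langle b,a\rangle=\tau\|a\|_*$. For any other split $z=a'+b'$,
$$\tau\|a'\|_*+\tfrac12\|b'\|_F^2\ge\langle b,a'\rangle+\langle b,b'\rangle-\tfrac12\|b\|_F^2=\tau\|a\|_*+\tfrac12\|b\|_F^2.$$

For item 1, add $y$ to the first part of the optimal split of $x$. For item 2, add the two optimal splits and use $\|b+b'\|_F^2\le\frac{17}{16}\|b\|_F^2+17\|b'\|_F^2$.

For item 3, the two trivial splits give $\mathcal H(x)\le\rho\|x\|_F$ and $\mathcal H(x)\le\|x\|_F^2/(2\tau)$. Take their geometric mean with weights $2-p$ and $p-1$, and substitute $2\tau=M\nu/\rho^2$. ∎

**Lemma 8.** For all $t$, we have $\Phi_t:=\frac1M\sum_i\mathbb E\,\mathcal H(z_i^t)\le108L_*\gamma+1224\nu$.

*Proof.* By the definition of $\nu$, we have $\rho^p(M\nu)^{1-p}\sigma^pB^{1-p}=\nu$. So Lemma 4 and item 3 of Lemma 7 give
$$\mathbb E\,\mathcal H(\zeta_i^0)\le2\nu,\qquad\mathbb E\,\mathcal H(\zeta_i^{t+1}-\zeta_i^t)\le4\nu.$$
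Since $z_i^0=\zeta_i^0+h_i^0-\nabla f_i(x^0)$, item 1 gives $\Phi_0\le2L_*\gamma+2\nu$.

The update of the control variate yields
$$z_i^{t+1}=r_i^t+(\zeta_i^{t+1}-\zeta_i^t)+(h_i^{t+1}-h_i^t),\qquad r_i^t=(a_i^t-\hat a_i^t)+(b_i^t-\tfrac19\hat b_i^t).$$
Use the displayed split of $r_i^t$, then Lemmas 2 and 3, and then the optimality of (5):
$$\mathbb E\,\mathcal H(r_i^t)\le\mathbb E\Big[\frac12\|a_i^t\|_*+\frac89\cdot\frac{\|b_i^t\|_F^2}{2\tau}\Big]\le\frac89\,\mathbb E\,\mathcal H(z_i^t).$$
Items 1 and 2 now give
$$\Phi_{t+1}\le\tfrac{17}{18}\Phi_t+68\nu+6L_*\gamma.\tag{8}$$
The claim follows by induction. ∎

*Proof of the theorem.* Since $c^t$ is the average of the $c_i^t$,
$$v^t-\nabla f(x^t)=\big(\bar h^t-\nabla f(x^t)\big)+\bar\zeta^t+\frac1M\sum_i(\hat a_i^t-a_i^t)+\frac1M\sum_i(\hat b_i^t-b_i^t).$$
Put $A=\frac1M\sum_i\mathbb E\|a_i^t\|_*$ and $V=\frac1M\sum_i\mathbb E\|b_i^t\|_F^2$, so that $\Phi_t=A+V/(2\tau)$.

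By Lemmas 4 and 2, the first three terms have expected nuclear norms at most $2L_*\gamma$, $2\nu$ and $A/2$.

Given all the $z_i^t$, the summands of the last term are independent and centered. By Lemma 3, its expected nuclear norm is at most
$$\rho\sqrt{\frac{8V}M}\le\frac V{4\tau}+\frac{8\rho^2\tau}M=\frac V{4\tau}+4\nu.$$
Together with Lemma 8, this gives
$$\delta_t\le2L_*\gamma+6\nu+\tfrac12\Phi_t\le56L_*\gamma+618\nu.\tag{9}$$
By Lemma 6, $e_t\le170L_*\gamma+1854\nu$. The choice of $H$ ensures $\nu\le\bar\varepsilon/11124$, that is, $1854\nu\le\bar\varepsilon/6$. So Lemma 5 applies.

An epoch has $H$ local rounds, $2n$ uplink rounds and $n$ downlink rounds. Hence $R=T(H+3n)=\mathcal O(T(\beta+N))$. In each epoch, a party sends at most $2n$ messages and makes at most $3n$ evaluations of $C$ in expectation. ∎

**Remark 1 (no initial gradients).** Start Algorithm 2 from $c_i^0=c^0=w^{-1}=0$. Put $G_0=\frac1M\sum_i\|\nabla f_i(x^0)\|_*$ and $\theta=\frac{17}{18}$. The bounds on $\Phi_0$ and $e_{-1}$ each grow by $G_0$. By (8), (9) and (7), the bounds on $\Phi_t$, $\delta_t$ and $e_t$ grow by $\theta^tG_0$, $\frac12\theta^tG_0$ and $2\theta^tG_0$.

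Enlarge $H$ by a constant factor so that $1854\nu\le\bar\varepsilon/12$. Skip step 5 until $2\theta^tG_0\le\bar\varepsilon/12$, and then run $T$ epochs, to which Lemma 5 applies. This adds $\mathcal O(\log(2+G_0/\bar\varepsilon))$ epochs, and no uncompressed message is ever sent.

### A.3 Proof of Theorem 3

We use a variant of the chain function of [22], the Bernoulli oracle of [23, 26], and the odd–even split of [7]. As in [19], the matrices are wide.

**The chain.** Let $T_0=\lfloor\Delta L_*/(1792\varepsilon^2)\rfloor\ge8$. Let $\Psi(s)=3s^2-2s^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Define
$$\Gamma(u)=\int_{-\infty}^u\max\{0,\min\{1,1+v,2-v\}\}\,dv\in[0,2],\qquad\chi(s,u)=-\Psi(s)\Gamma(u)+\tfrac12\min\{u,0\}^2.$$
For $z\in\mathbb R^{T_0}$ and $z_0=1$, set $F(z)=\sum_{j=1}^{T_0}\chi(z_{j-1},z_j)$. Let $F^0$ and $F^1$ be the sums over even and odd $j$. Let $\operatorname{prog}(z)$ be the largest $j\ge0$ with $z_j\ne0$. We need four properties.

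- **(a)** $\nabla F^0$ and $\nabla F^1$ are $14$-Lipschitz. Indeed, $\nabla\chi$ is continuous and piecewise smooth, with $|\chi_{ss}|\le12$, $|\chi_{su}|\le\frac32$ and $|\chi_{uu}|\le2$. Terms of equal parity involve disjoint variables.
- **(b)** $F(0)\le0$ and $\min F=F(2,\dots,2)=-2T_0$.
- **(c)** If $z_{T_0}=0$, then $\|\nabla F(z)\|_2\ge1$. At the first $j$ with $z_j<1$, we have $-\partial_jF(z)\ge\Gamma'(z_j)-\min\{z_j,0\}\ge1$.
- **(d)** If $\operatorname{prog}(z)=j$, then $\partial_kF^e(z)=0$ for $k\ge j+2$. Also $|\partial_{j+1}F^e(z)|\le1$, and this derivative vanishes unless $j+1\equiv e\pmod 2$. This follows from $\Psi(0)=\Psi'(0)=0$ and $\Gamma'(0)=1$.

**The embedding.** For $a\le d_1=\rho^2$, let the block $x_{[a]}$ be the part of row $a$ in columns $(a-1)T_0+1,\dots,aT_0$. Every $x$ satisfies $\|x_{[a]}\|_2\le\|x\|$. A matrix supported on the blocks has orthogonal rows, so its nuclear norm is $\sum_a\|x_{[a]}\|_2$.

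Put $\lambda=224\varepsilon/L_*$. Both hard instances have, for some $m\le\rho^2$, the objective
$$f(x)=\frac{4\varepsilon\lambda}m\sum_{a=1}^mF(x_{[a]}/\lambda).$$
By (b), $f(0)-\min f\le8\varepsilon\lambda T_0\le\Delta$.

Suppose $\mathbb E\operatorname{prog}(\hat x_{[a]})\le T_0/2$ for every $a\le m$. Then Markov's inequality and (c) give $\mathbb E\|\nabla f(\hat x)\|_*\ge2\varepsilon$. So an $\varepsilon$-accurate output has a block $a$ with
$$\mathbb E\operatorname{prog}(\hat x_{[a]})>T_0/2\ge2+T_0/4.\tag{10}$$

Let $C(x)=x$ with probability $1/\beta$, which we call a success, and $C(x)=0$ otherwise. This compressor satisfies (N), (F) and the spectral condition of [1].

All known positions then lie in the blocks. Each column meets at most one block, so the second rule of Definition 2 adds nothing. We call the largest index a party knows in block $a$ its progress in that block. Initially the progress is $1$.

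**The noise term.** Let $\sigma>0$. Take $m=\rho^2$ and $f_i=f$. By (a), the smoothness constant is at most $28\cdot4\varepsilon/\lambda\le L_*$.

Let $\pi=\min\{1,(8\varepsilon/(\rho\sigma))^{p/(p-1)}\}$. The oracle draws $\xi\sim\mathrm{Bernoulli}(\pi)$. In every block, it multiplies entry $\operatorname{prog}(x_{[a]})+1$ of $\nabla f(x)$, if that entry exists, by $\xi/\pi$.

This oracle is unbiased. By (d), its error has Frobenius norm at most $|\xi/\pi-1|\cdot4\varepsilon/\rho$. The $p$-th moment of the error is zero if $\pi=1$, and otherwise at most $2\pi^{1-p}(4\varepsilon/\rho)^p\le\sigma^p$.

The largest progress over all parties grows only at queries with $\xi=1$, and by at most one each time. So $\mathbb E\operatorname{prog}(\hat x_{[a]})\le1+\pi MKR$. By (10),
$$R\ge\frac{T_0}{4MK}\Big(\frac{\rho\sigma}{8\varepsilon}\Big)^{\frac p{p-1}}.$$

**The compression term.** Use exact gradients. Take $m=\min\{\rho^2,\lfloor M/2\rfloor\}$ and $\kappa=\lfloor M/(2m)\rfloor\ge M/(4m)$. To each pair $(a,e)$ with $a\le m$ and $e\in\{0,1\}$, assign its own $\kappa$ clients with
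$$f_i(x)=\frac M{\kappa m}\,4\varepsilon\lambda\,F^e(x_{[a]}/\lambda).$$
The remaining clients have $f_i=0$. The average is $f$. By (a), each smoothness constant is at most $4\cdot14\cdot4\varepsilon/\lambda=L_*$.

Fix a block $a$, and suppose that all messages a client has received have progress at most $j\ge1$ there. If the client is not assigned to $a$, its progress stays at most $j$. If it is assigned to $(a,e)$, let $j'\in\{j,j+1\}$ have parity $e$. By (d), a query with progress at most $j'$ has an answer with progress at most $j'$. So its progress stays at most $j+1$, however many queries it makes.

Suppose first that the downlink is compressed, and let $S$ count the server's successes so far. By induction over the run, the server's compressor outputs have progress at most $1+S$, and all parties have progress at most $2+S$. Each evaluation succeeds with probability $1/\beta$ independently of the past, so $\mathbb ES\le2R/\beta$. By (10), $R\ge\beta T_0/8$.

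If the downlink is uncompressed, let $S$ count the successes of the $2\kappa$ clients assigned to $a$. By the same induction, their compressor outputs and all other parties have progress at most $1+S$. These clients themselves have progress at most $2+S$. Now $\mathbb ES\le4\kappa R/\beta$, and $2\kappa\le M/m\le3\max\{1,M/\rho^2\}$. By (10),
$$R\ge\frac{\beta T_0}{16\kappa}\ge\frac{\beta T_0}{24}\min\Big\{1,\frac{\rho^2}M\Big\}.$$

The algorithm must solve both instances, so $R$ is at least half the sum of the noise and compression bounds. ∎

### A.4 Proof of Theorem 4

**Size of the messages.** We have $c_i^{t+1}=(1-\alpha)c_i^t+\alpha(h_i^t+\zeta_i^t)$. Define $\tilde c_i^0=c_i^0$ and $\tilde c_i^{t+1}=(1-\alpha)\tilde c_i^t+\alpha h_i^t$. Then
$$h_i^{t+1}-\tilde c_i^{t+1}=(h_i^{t+1}-h_i^t)+(1-\alpha)(h_i^t-\tilde c_i^t).$$
By Lemma 4 and induction, $\|h_i^t-\tilde c_i^t\|_*\le6L_*\gamma/\alpha$.

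The difference $c_i^t-\tilde c_i^t$ is a combination of the earlier $\zeta_i^s$ with fixed nonnegative weights of sum at most one. Lemma 4 with $p=2$ gives $(\mathbb E\|\zeta_i^s\|_*^2)^{1/2}\le\sqrt{2M}\,\nu$. Since $z_i^t=(h_i^t-\tilde c_i^t)+\zeta_i^t-(c_i^t-\tilde c_i^t)$, Minkowski's inequality yields
$$(\mathbb E\|z_i^t\|_*^2)^{1/2}\le Z:=6L_*\gamma\sqrt P+2\sqrt{2M}\,\nu.$$

**Sampling error.** The matrix $\mathcal S_m(z)$ averages $m$ independent matrices, each with mean $z$ and Frobenius norm $\|z\|_*$. So $\mathbb E\|\mathcal S_m(z)-z\|_F^2\le\|z\|_*^2/m$.

The clients sample independently. Hence the matrices $\vartheta^t=\frac1M\sum_i(\hat z_i^t-z_i^t)$ are martingale differences with $\mathbb E\|\vartheta^t\|_F^2\le Z^2/(mM)$.

Let $t_0$ be the largest multiple of $P$ not exceeding $t$. In epoch $t_0$, the server's variate equals the average of the clients' variates. Therefore
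$$w^t-\bar g^t=\vartheta^t+\alpha\sum_{s=t_0}^{t-1}\vartheta^s.$$
Use the orthogonality of the $\vartheta^s$, together with $\alpha^2P=1$, $m\ge\rho^2/P$ and $P\le\sqrt M$:
$$\mathbb E\|w^t-\bar g^t\|_*\le\rho Z\sqrt{\frac2{mM}}\le Z\sqrt{\frac{2P}M}\le9L_*\gamma+4\sqrt P\,\nu.$$
With Lemma 4, this gives $e_t\le11L_*\gamma+6\sqrt P\,\nu$. Since $H\ge1296PN$, we have $6\sqrt P\,\nu\le\bar\varepsilon/6$, so Lemma 5 applies.

**Counting rounds.** Each $\hat z_i^t$ needs at most $\lceil m/\ell\rceil=\lceil\beta/P\rceil$ messages, and there are at most $T/P$ resets. Hence
$$R\le T\big(H+\lceil\beta/P\rceil\big)+\frac TP\lceil\beta\rceil=\mathcal O\Big(T\Big[1+PN+\frac\beta P\Big]\Big).$$
The choice of $P$ gives $PN\le N+\sqrt{\beta N}$ and $\beta/P\le2\beta/\sqrt M+2\sqrt{\beta N}$. Together with (2), this proves the theorem. ∎
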